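# A lower bound for the viscosity subgradient extragradient algorithm when the objective is pseudoconvex only near the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oyewole, Mebawondu and Mewomo studied an inertial viscosity subgradient extragradient algorithm for operators that are pseudomonotone on the whole space. One of their test objectives, however, is pseudoconvex only on a neighbourhood of the feasible set. We show that the width $\rho$ of such a neighbourhood governs the number of iterations needed to reduce the residual to $\varepsilon$. We consider bounded feasible sets and Lipschitz gradients, with the identity as fixed point mapping, a scalar contraction, an inertial bound below one and regular viscosity weights of order $1/k$. For every $\nu>0$ and all small $\varepsilon$ and $\rho$, we construct a problem that requires at least $c\,\varepsilon^{-1}(\rho+\varepsilon)^{-1+\nu}$ iterations. If the residual is also tested at the feasible iterates, then $C(\varepsilon^{-1}(\rho+\varepsilon)^{-1}+\varepsilon^{-4/3})$ iterations always suffice. This determines the worst-case exponent whenever $\rho\le\varepsilon^{1/3}$. For $\rho=0$ it equals $2$, as in the standard bound for arbitrary pseudomonotone operators. The lower bound also holds for the gradient projection method with constant step.

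**Mathematics Subject Classification (2010):** 47J20, 65K15, 90C26, 90C60.

**Keywords:** Variational inequality, pseudoconvex function, extragradient algorithm, iteration complexity, lower bound, Hilbert space.

## 1. Introduction

Let $K$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $F:H\to H$. The Variational Inequality Problem (VIP) asks for $x^*\in K$ with

$$\langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in K.\tag{1.1}$$

When $F=\nabla h$ and $h$ is pseudoconvex on $K$, the solutions are the minimizers of $h$ on $K$. Accuracy is commonly measured by the residual

$$\operatorname{Res}(x)=\|x-P_K(x-Fx)\|,\tag{1.2}$$

where $P_K$ is the metric projection. Throughout, $K$ is bounded and $F$ is Lipschitz.

The gradient projection method is

$$x_{k+1}=P_K(x_k-\lambda Fx_k).\tag{1.3}$$

With a suitable step, it reaches residual $\varepsilon$ in $O(\varepsilon^{-1})$ iterations for convex $h$, and in $O(\varepsilon^{-2})$ iterations for arbitrary $h$ [3, Chapter 10]. Extragradient methods attain $O(\varepsilon^{-2})$ for every operator that is pseudomonotone on $K$ (Dang and Lan [7]; see also [12]).

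The matching examples known to us lie outside pseudoconvex minimization on bounded sets. Those of Golowich et al. [10] use operators that are not gradients. Those of Cartis et al. [5] have unbounded iterates, and Carmon et al. [4] treat general nonconvex functions. The lower bounds of Hinder et al. [11] concern function values for quasar-convex objectives, a different class.

Oyewole, Mebawondu and Mewomo [17] combined the subgradient extragradient method of Censor et al. [6] with inertia, viscosity and a self-adaptive step, in order to solve (1.1) together with a fixed point problem. Their condition (C2) requires pseudomonotonicity on all of $H$, and their Section 4.1 applies the algorithm to $F=\nabla h$. In their Example 5.2, which stops by means of (1.2), the objective is a quotient that is pseudoconvex only on a half-space containing $K$.

This raises the question of what is lost when the hypothesis is moved from $H$ to $K$, or to the points within distance $\rho$ of $K$. One cannot simply extend the objective, because quasiconvex functions need not have regular quasiconvex extensions [9].

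We answer the question under Assumption 3.1 below. This assumption covers the scalar parameters and the contraction of [17, Example 5.2], and takes the fixed point mapping to be the identity. Our results are the following.

(i) For every $\nu>0$ and all small $\varepsilon,\rho$, some problem requires $c\,\varepsilon^{-1}(\rho+\varepsilon)^{-1+\nu}$ iterations (Theorem 3.6). This is the main result. Its operator is Lipschitz on $H$ and sequentially weakly continuous on $K$.

(ii) A feasible iterate has residual at most $\varepsilon$ within $C(\varepsilon^{-1}(\rho+\varepsilon)^{-1}+\varepsilon^{-4/3})$ iterations (Theorem 3.7). Hence the exponent in (i) is sharp for $\rho\le\varepsilon^{1/3}$.

(iii) The lower bound holds for (1.3) as well (Theorem 4.2). For that method, pseudoconvexity on $K$ gives no better exponent than no convexity at all.

The feasible set in (i) is the closed convex hull of a screw line in the sense of von Neumann and Schoenberg [16]. Its points are barycentres of probability measures on an interval. The objective is a location functional of the measure, with a scale chosen at the same time, in the spirit of Huber's estimators [13]. For (ii) we adapt the comparison with a ball inside a sublevel set, used by Nesterov [15] and Kiwiel [14], and we use a Moreau envelope as a Lyapunov function, as in [8].

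Section 2 collects the tools. Section 3 contains the construction and both bounds, Section 4 gives applications, and Section 5 concludes.

## 2. Preliminaries

Write $K^\rho=\{x:\operatorname{dist}(x,K)\le\rho\}$ and $s_\pm=\max\{\pm s,0\}$. A differentiable function $h$ is *pseudoconvex* on a convex set if, for all $x,y$ in that set,

$$\langle\nabla h(x),y-x\rangle\ge0\ \Longrightarrow\ h(y)\ge h(x).$$

Such a function is quasiconvex on that set. Consequently $h(x)\le h(y)$ implies $\langle\nabla h(y),x-y\rangle\le0$, and $\nabla h$ is pseudomonotone there.

**Lemma 2.1.** *Let $F=\nabla h$ be $1$-Lipschitz, let $h$ be pseudoconvex on $K^\rho$, and let $y,q\in K$ and $\Delta>0$.*

(a) *If $h(y)\ge h(q)+\Delta$, then $\langle Fy,y-q\rangle\ge\|Fy\|\min\{\rho,\sqrt\Delta,\Delta/(2\|Fq\|)\}$.*

(b) *If $h(q)\le h(y)+\Delta$, then $\langle Fy,q-y\rangle\le2\Delta+\|q-y\|\sqrt{2\Delta}$.*

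*Proof.* (a) We may assume $Fy\ne0$. Let $s$ be the minimum and put $q'=q+sFy/\|Fy\|\in K^\rho$. Then $h(q')\le h(q)+s\|Fq\|+s^2/2\le h(y)$, so $\langle Fy,q'-y\rangle\le0$.

(b) Put $J=\langle Fy,q-y\rangle$ and $d=\|q-y\|$, and assume $J>0$. Quasiconvexity gives $tJ-t^2d^2/2\le\Delta$ for $t\in[0,1]$. Take $t=\min\{1,J/d^2\}$. ∎

**Lemma 2.2.** *A function with $L$-Lipschitz gradient on an open convex subset of $H$ extends to a function with $3L$-Lipschitz gradient on $H$.*

*Proof.* By Wells' theorem [20] (see also [2]), an extension of $\varphi$ with $L'$-Lipschitz gradient exists if, for all $x,y$ in the domain,

$$\varphi(y)-\varphi(x)-\tfrac12\langle\nabla\varphi(x)+\nabla\varphi(y),y-x\rangle\le\tfrac{L'}4\|x-y\|^2-\tfrac1{4L'}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2.$$

The left side is at most $\frac L2\|x-y\|^2$. For $L'=3L$, the right side is at least $\frac{2L}3\|x-y\|^2$. ∎

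We now describe the space used for the lower bound. Fix $p\in(0,1/4]$ and put

$$\omega(s)=(1+|s|)^{p-1},\qquad V(u)=\int_0^u\omega(s)\,ds.$$

Note that

$$\omega(s+t)\ge\omega(s)\omega(t)\ge\omega(s)/(1+|t|).\tag{2.1}$$

The function $\omega(s)-\frac14e^{-|s|}$ is even, continuous and vanishes at infinity. It is convex on $(0,\infty)$ because $(1+s)^3e^{-s}<4$. By Pólya's criterion [18], it is positive definite.

Let $H_p$ be the reproducing kernel Hilbert space of the kernel $\omega(s-u)$. Its elements are functions on $\mathbb R$, and the unit vectors $e_u=\omega(\cdot-u)$ satisfy $\langle\xi,e_u\rangle=\xi(u)$. The kernel $\frac14e^{-|s-u|}$ belongs to the Sobolev space $W^{1,2}(\mathbb R)$ with squared norm $2\int(\xi^2+\xi'^2)$. The difference of the two kernels is positive definite, so Aronszajn's inclusion theorem [1] gives $W^{1,2}(\mathbb R)\subset H_p$ and

$$\|\xi\|^2\le2\int_{\mathbb R}(\xi^2+\xi'^2).\tag{2.2}$$

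For $D\ge2$, define

$$v(u)=\int_0^ue_s\,ds,\qquad K_D=\overline{\operatorname{conv}}\{v(u):|u|\le D\}.$$

Then $\langle\xi,v(s)-v(u)\rangle=\int_u^s\xi$. The set $K_D$ is compact, and each of its points is $\mathbb E\,v(U)$ for some random variable $U$ with values in $[-D,D]$. Since $\|v(u)\|^2\le2|u|V(|u|)$, it lies in the ball about $0$ of radius

$$R=C_pD^{(1+p)/2}.\tag{2.3}$$

We also need the stronger norms

$$|\xi|_u=\|\xi\|+\sup_s\frac{|\xi(s)|}{\omega(s-u)}+\operatorname{Lip}(\xi).$$

By (2.1), $|\xi|_u\le(1+|u-u'|)\,|\xi|_{u'}$.

**Lemma 2.3.** *There is $C=C(p)$ such that, for all real $u,u',s$,*

$$|v(u)-v(u')|_u\le C|u-u'|,$$

$$|v(u)(s)-v(u')(s)-(u-u')\omega(s-u)|\le(u-u')^2\omega(s-u).$$

*Proof.* The Hilbert norm and the Lipschitz constant of $v(u)-v(u')$ are at most $d=|u-u'|$. Consider the average of $\omega(s-t)$ over $t$ between $u'$ and $u$. If $d\le|s-u|/2$, it is at most $2\omega(s-u)$. Otherwise it is at most

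$$\tfrac2dV(d/2)\le\tfrac1p\omega(d/2)\le\tfrac4p\omega(s-u).$$

This proves the first estimate. For the second, integrate $|\omega(s-t)-\omega(s-u)|\le|t-u|\,\omega(s-u)$, which follows from (2.1). ∎

## 3. Main result

For $\rho\in[0,1]$, let $\mathcal P(\rho)$ be the class of pairs $(K,h)$, in real Hilbert spaces, with the following properties:

- $K$ is closed and convex, contains $0$, and lies in the closed unit ball;
- $F=\nabla h$ is $1$-Lipschitz on $H$, and $\|F\|\le1$ on $K$;
- $h$ is pseudoconvex on $K^\rho$.

**Assumption 3.1.**

(A1) *$\alpha_k,\beta_k\ge0$, $\gamma_k>0$ and $\alpha_k+\beta_k+\gamma_k=1$. Moreover $k\alpha_k\to a\in[0,\infty)$ and $\gamma_k\to\gamma>0$.*

(A2) *$0\le\theta<1$, $\tau_k\ge0$, $\sup_kk\tau_k<\infty$, $\lambda_1>0$ and $\mu\in(0,1)$.*

(A3) *The contraction is $f(x)=\kappa x$ with $0\le\kappa<1$, the fixed point mapping is the identity, and $x_0=x_1=0$.*

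We call these data *the parameters*. With them, the algorithm of [17] reads as follows.

**Algorithm 3.2.** *For $k\ge1$:*

Step 1: *Choose $\theta_k\in[0,\theta]$ with $\theta_k\|x_k-x_{k-1}\|\le\tau_k$, and put*

$$w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad y_k=P_K(w_k-\lambda_kFw_k).$$

Step 2: *With $T_k=\{x:\langle w_k-\lambda_kFw_k-y_k,x-y_k\rangle\le0\}$, put*

$$z_k=P_{T_k}(w_k-\lambda_kFy_k).$$

Step 3: *Put*

$$x_{k+1}=\alpha_kf(x_k)+\beta_kx_k+\gamma_kz_k,\qquad\lambda_{k+1}=\min\Big\{\lambda_k,\frac{\mu\|w_k-y_k\|}{\|Fw_k-Fy_k\|}\Big\},$$

*where the quotient is $+\infty$ if its denominator vanishes.*

Set $a_k=(1-\kappa)\alpha_k$ and $b_k=1-\gamma_k-a_k$. Then

$$x_{k+1}=b_kx_k+\gamma_kz_k,\qquad0\le b_k\le1-\inf_j\gamma_j<1.\tag{3.1}$$

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $D$, $\varepsilon$, $\rho$, $k$ or the step $\lambda$ used below.

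### 3.1. The objective

A *profile* is a positive $C^\infty$ function $g$ on $\mathbb R$ such that $g(0)=1$ and $g(s)=pc_\pm|s|^{p-1}$ for $\pm s\ge2$, where $c_\pm>0$.

**Lemma 3.3.** *Let $g$ be a profile. There are $\delta,C>0$, depending only on $p$ and $g$, such that for each $D\ge2$ there is a smooth function $\varphi$ on $\Omega=\{x\in H_p:\operatorname{dist}(x,K_D)<\delta\}$ with the following properties.*

(a) *$-\varphi$ is pseudoconvex on $\Omega$.*

(b) *$\|\nabla^2\varphi\|\le CD^{3p}$ on $\Omega$.*

(c) *If $|u|\le D$ and $\|x-v(u)\|<\delta$, then $|\nabla\varphi(x)-g(\cdot-u)|_u\le C\|x-v(u)\|$.*

*Proof.* Write $g=g_-+g_+$ with smooth $g_\pm\ge0$, where $g_+=0$ on $(-\infty,1]$ and $g_-=0$ on $[2,\infty)$. For a location $t\in\mathbb R$ and a scale $\sigma=e^\ell$ with $\ell\ge-1$, define

$$G_{t,\ell}(s)=\sigma^{p-1}\big(g_-+\sigma^{-p^2}g_+\big)\Big(\frac{s-t}\sigma\Big).$$

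We have $|g_\pm^{(j)}(s)|\le C_j(1+|s|)^{p-1-j}$. Hence, by (2.2), $G$ is a smooth $H_p$-valued function of $(t,\ell)$, and for $i+j\le2$,

$$\|\partial_t^i\partial_\ell^jG\|\le C\sigma^{p-1/2-i},\qquad\sup_s|\partial_t^i\partial_\ell^jG(s)|\le C\sigma^{p-1-i}.\tag{3.2}$$

For a large constant $B$, put

$$\psi(\ell)=B\Big(\frac{\sigma^p-1}p+\frac{\sigma^{-p^2}-1}{p^2}\Big),\qquad M(x,t,\ell)=\psi(\ell)+\langle G_{t,\ell},x-v(t)\rangle.$$

The function $M$ is affine in $x$. It is smooth because $\langle G_{t,\ell},v(t)\rangle=\int_0^tG_{t,\ell}$. We shall define $\varphi(x)$ as the zero in $t$ of

$$\Phi(x,t)=\min_{\ell\ge-1}M(x,t,\ell).$$

**Step 1: the scale is unique.** Let $\delta\le1$, and write $x\in\Omega$ as $x=\mathbb E\,v(U)+\xi$ with $\|\xi\|<\delta$. Put

$$Q_\pm=c_\pm\mathbb E(U-t)_\pm^p,\qquad Z_\pm(s)=\int_0^sg_\pm\ \mp\ c_\pm s_\pm^p.$$

Then

$$M=\psi(\ell)+\sigma^{-p^2}Q_+-Q_-+Z,\tag{3.3}$$

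where

$$Z=\sigma^p\,\mathbb E\big(Z_-+\sigma^{-p^2}Z_+\big)\Big(\frac{U-t}\sigma\Big)+\langle G,\xi\rangle.$$

The functions $Z_\pm$ vanish at $0$ and are constant on each of $(-\infty,-2]$ and $[2,\infty)$. Also $Z_\pm$, $sZ_\pm'$ and $s^2Z_\pm''$ are bounded on $s\ne0$. Therefore $|\partial_\ell^jZ|\le C_0\sigma^p$ for $j\le2$, with $C_0$ independent of $B$ and $\delta$.

We have $\psi'=B(\sigma^p-\sigma^{-p^2})$ and $\psi''\ge Bp\sigma^p$. So we can fix $B$ with $Bp\ge C_0+1$ and so large that $M_\ell<0$ at $\ell=-1$. Then

$$M_{\ell\ell}\ge\sigma^p.\tag{3.4}$$

Thus the minimizing $\ell$ is unique, interior, and smooth in $(x,t)$. From now on, $\ell$ and $\sigma$ refer to this minimizer. The equation $M_\ell=0$ gives $|p^2Q_++B-B\sigma^{p+p^2}|\le C_0\sigma^{p+p^2}$. Together with (3.3), this yields

$$c\sigma^{p+p^2}\le1+Q_+\le C\sigma^{p+p^2},\qquad\sigma^p-C-Q_-\le\Phi\le C\sigma^p-Q_-.\tag{3.5}$$

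**Step 2: the location is unique.** By (3.5), $\Phi(x,t)\to\pm\infty$ as $t\to\mp\infty$. Let $t$ be any zero of $\Phi(x,\cdot)$. If $t\ge-D$, then $Q_+\le CD^p$, and if $t<-D$, then $Q_-=0$. In both cases (3.5) gives $\sigma\le CD$.

It also gives $\mathbb E|U-t|^p\le C\sigma^{p+p^2}$. By Markov's inequality, $|U-t|\le C\sigma^{1+p}$ with probability at least $1/2$. Since $g\ge c\omega$, on this event

$$G(U)\ge c\,\sigma^{p-1-p^2}\sigma^{p(p-1)}=c/\sigma.$$

As $G>0$ everywhere, a sufficiently small $\delta$ gives

$$-\Phi_t=-M_t=\mathbb E\,G(U)-\langle\partial_tG,\xi\rangle\ge\frac c{2\sigma}-C\delta\sigma^{p-3/2}\ge\frac c{4\sigma}.\tag{3.6}$$

So $\Phi(x,\cdot)$ has a negative derivative at each of its zeros. It therefore has exactly one zero $\varphi(x)$, and it is positive to the left of that zero. By the implicit function theorem, $\varphi$ is smooth and $\nabla\varphi=G/(-\Phi_t)$.

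**Step 3: proof of (a).** Let $t=\varphi(x)$, and let $\ell$ be the minimizer at $(x,t)$. If $x'\in\Omega$ and $\langle\nabla\varphi(x),x'-x\rangle\le0$, then

$$\Phi(x',t)\le M(x',t,\ell)=\langle G_{t,\ell},x'-x\rangle\le0.$$

Hence $\varphi(x')\le\varphi(x)$.

**Step 4: proof of (b).** The formula for $M_t$ in (3.6) holds for all $t,\ell$. With (3.2) it gives $|M_{tt}|\le C\sigma^{p-2}$ and $|M_{t\ell}|\le C\sigma^{p-1}$. For variables $i,j\in\{x,t\}$ we have $\Phi_{ij}=M_{ij}-M_{i\ell}M_{j\ell}/M_{\ell\ell}$. So (3.2) and (3.4) imply

$$\|\Phi_{xx}\|\le C\sigma^{p-1},\qquad\|\Phi_{xt}\|\le C\sigma^{p-3/2},\qquad|\Phi_{tt}|\le C\sigma^{p-2}.$$

By (3.6), $\|\nabla\varphi\|\le C\sigma^{p+1/2}$. Differentiating $\Phi(x,\varphi(x))=0$ twice, we obtain

$$\|\nabla^2\varphi\|\le C\sigma\big(\sigma^{p-1}+\sigma^{2p-1}+\sigma^{3p-1}\big)\le CD^{3p}.$$

**Step 5: proof of (c).** We have $M(v(u),u,\ell)=\psi(\ell)$, whose minimum is $\psi(0)=0$. Thus at $x=v(u)$ we have $\varphi=u$, $\ell=0$ and $-\Phi_t=g(0)=1$.

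The gradient of $x\mapsto\ell(x,\varphi(x))$ is $-(\partial_\ell G+M_{t\ell}\nabla\varphi)/M_{\ell\ell}$. Its norm is at most $C\sigma^{p-1/2}\le C$. Hence $\sigma$ is bounded on the ball in (c), and the estimates of Step 4 give there

$$|\ell|+|\varphi(x)-u|+|\Phi_t+1|\le C\|x-v(u)\|,\qquad-\Phi_t\ge c.$$

For bounded $|t-u|$ and $|\ell|$, the functions $G$, $\partial_tG$ and $\partial_\ell G$ are bounded in the norm $|\cdot|_u$. Now (c) follows from $\nabla\varphi=G/(-\Phi_t)$. ∎

### 3.2. The iterates

We will show that every $y_k$ lies exactly on the curve $v$ and advances by at most a constant multiple of the step. The curve has length $2D$, although it fits in a ball of radius $C_pD^{(1+p)/2}$. The next lemma controls the position along the curve.

Given $\lambda>0$, numbers $\theta_j\in[0,\theta]$ and real numbers $u_j$, put $u_0=X_0=X_1=0$ and, for $j\ge1$,

$$X_{j+1}=b_jX_j+\gamma_ju_j,\qquad W_j=X_j+\theta_j(X_j-X_{j-1}),$$

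$$\hat u_j=W_j+\lambda+\frac{a_j}{\gamma_j}\big(X_j-V(X_j)\big).$$

Observe that $\hat u_j$ does not involve $u_j$.

**Lemma 3.4.** *There is $A\ge1$, depending only on the parameters, such that if $|u_j-\hat u_j|\le\lambda$ for $1\le j\le k$, then for these $j$,*

$$|u_j-u_{j-1}|\le A\lambda,\qquad|u_j-X_j|\le A\lambda,\qquad u_j\ge-A\lambda.$$

*Proof.* Put $\Delta_j=X_j-X_{j-1}$, $\bar\Delta=\max_{j\le k+1}|\Delta_j|$ and $\bar a=\sup_jja_j$. Then

$$\Delta_{j+1}=\gamma_j\theta_j\Delta_j-a_jV(X_j)+\gamma_j(\lambda+u_j-\hat u_j).\tag{3.7}$$

The last term lies in $[0,2\lambda]$. Also $V(X)$ has the sign of $X$, and $|V(X)|\le|X|$. So $\Delta_{j+1}\le\theta(\Delta_j)_++2\lambda$ while $X_j>0$, and $\Delta_{j+1}\ge-\theta(\Delta_j)_-$ while $X_j<0$. Summing from the last change of sign gives

$$-\frac{\bar\Delta}{1-\theta}\le X_j\le\frac{\bar\Delta+2\lambda j}{1-\theta}.$$

For $j\ge2\bar a/(1-\theta)^2$, equation (3.7) now gives $|\Delta_{j+1}|\le\frac{1+\theta}2\bar\Delta+C\lambda$. For the finitely many smaller $j$, it gives $|\Delta_{j+1}|\le C\lambda$ directly. Hence $\bar\Delta\le C\lambda$ and $-C\lambda\le X_j\le C\lambda j$. The claims follow from $\gamma_j(u_j-X_j)=\Delta_{j+1}+a_jX_j$. ∎

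**Lemma 3.5.** *There are a profile $g$ and constants $A_1,\bar\lambda>0$, depending only on $p$ and the parameters, with the following property. Let $D\ge2$ and $0<\lambda\le\bar\lambda$. Run Algorithm 3.2 on $K_D$ with $\lambda_kF$ replaced by $-\lambda\nabla\varphi$ and with arbitrary $\theta_k\in[0,\theta]$. Then, for $1\le k\le D/(2A\lambda)$,*

$$y_k=v(u_k)\ \text{ with }\ |u_k|\le D/2,\qquad\|x_k-y_k\|\le A_1\lambda.$$

*Proof.* Put $\zeta_j=z_j-y_j$. We prove by induction that

$$y_j=v(u_j),\qquad|u_j-\hat u_j|\le\lambda,\qquad|\zeta_j|_{u_j}\le\lambda^{3/2}.\tag{3.8}$$

Assume (3.8) for $j<k$, and let $u$ be any number with $|u-\hat u_k|\le\lambda$. By Lemma 3.4, $|u-u_j|\le A\lambda(k-j)$ and $-A\lambda\le u\le A\lambda k\le D/2$. The symbols $O$ and $o$ below refer to $\lambda\to0$, and are uniform in $k,D,u,s$ and the $\theta_j$.

**Step 1: choice of the profile.** By (3.1),

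$$x_k=\sum_{1\le j<k}c_{kj}z_j,\qquad w_k=\sum_{1\le j<k}\hat c_{kj}z_j,\qquad W_k=\sum_{1\le j<k}\hat c_{kj}u_j,$$

where $|c_{kj}|+|\hat c_{kj}|\le Cb^{k-j}$ for a constant $b<1$. Put $m_k=1-\sum_jc_{kj}$ and $\hat m_k=1-\sum_j\hat c_{kj}$. Then

$$m_0=m_1=1,\qquad m_{k+1}=b_km_k+a_k,\qquad\hat m_k=m_k+\theta_k(m_k-m_{k-1}).$$

By (A1), $km_k\to(1-\kappa)a/\gamma$. Hence, for a fixed sequence $\iota_k\to0$,

$$|m_k|+|\hat m_k|\le C/k,\qquad|\hat m_k-a_k/\gamma_k|\le\iota_k/k.\tag{3.9}$$

Consider

$$\xi_u:=v(u)-w_k=\sum_j\hat c_{kj}\big(v(u)-v(u_j)-\zeta_j\big)+\hat m_kv(u).\tag{3.10}$$

For $\lambda\le1$, Lemma 2.3, (3.8) and (3.9) give

$$|\xi_u|_u\le A_1\lambda,\qquad\text{and likewise}\qquad\|v(u)-x_k\|\le A_1\lambda.\tag{3.11}$$

The constant $A_1$ depends only on $p$ and the parameters, and **not on $g$**. We may therefore fix, once and for all, $s_0=1/(2A_1+2)$ and a profile satisfying

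$$\begin{cases}g(s)\ge(A_1+1)\omega(s),&s\le-s_0,\\ g'(s)\le-(A_1+1),&|s|\le s_0,\\ g(s)\le\omega(s)/4,&s\ge s_0.\end{cases}\tag{3.12}$$

These conditions are compatible with $g>0$ and $g(0)=1$, because $(A_1+1)s_0=1/2$. For small $\lambda$, we have $w_k\in\Omega$, and Lemma 3.3(c) gives

$$|\nabla\varphi(w_k)-g(\cdot-u)|_u=O(\lambda).\tag{3.13}$$

**Step 2: choice of $u_k$.** Applying the second estimate of Lemma 2.3 to (3.10), we get

$$\xi_u(s)=\big(u-W_k+o(\lambda)\big)\omega(s-u)+\hat m_k\big[v(u)(s)-u\,\omega(s-u)\big].$$

By the same lemma, the square bracket has modulus at most $C\min\{|u|,u^2\}\,\omega(s-u)$. Since $|u|\le A\lambda k$ and $\sup_k\iota_k\min\{1,A\lambda k\}\to0$, (3.9) allows us to write

$$\xi_u(s)=\big(u-W_k+o(\lambda)\big)\omega(s-u)+\frac{a_k}{\gamma_k}\big[v(u)(s)-u\,\omega(s-u)\big].\tag{3.14}$$

Take $s=u$, so that $v(u)(u)=V(u)$. The derivative of $t-V(t)$ lies in $[0,|t|]$, and $|u-X_k|\le A\lambda$. Replacing $u-V(u)$ by $X_k-V(X_k)$ in (3.14) therefore costs $O(\lambda^2)$. With (3.13), we obtain

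$$\xi_u(u)-\lambda\nabla\varphi(w_k)(u)=u-\hat u_k+o(\lambda).$$

The left side is continuous in $u$. For small $\lambda$, it therefore vanishes at some $u_k$ with $|u_k-\hat u_k|\le\lambda$. From now on $u=u_k$.

**Step 3: the projection lies on the curve.** Put

$$n=w_k+\lambda\nabla\varphi(w_k)-v(u)=\lambda\nabla\varphi(w_k)-\xi_u.$$

Then $n(u)=0$ and $\xi_u(u)=\lambda+O(\lambda^2)$. Comparing (3.14) at $s$ and at $u$ gives

$$\xi_u(s)=\big(\lambda+o(\lambda)\big)\omega(s-u)+\frac{a_k}{\gamma_k}\int_0^u\big[\omega(s-t)-\omega(s-u)\omega(u-t)\big]dt.$$

If $u\ge0$, the integral is nonnegative by (2.1). If $-A\lambda\le u<0$, it is $O(\lambda^2)\omega(s-u)$. In both cases $\xi_u(s)\ge\frac\lambda2\omega(s-u)$ for small $\lambda$. Combining this with (3.11)–(3.13), we find:

- $n>0$ on $(-\infty,u-s_0]$;
- $n$ is decreasing on $[u-s_0,u+s_0]$;
- $n(s)\le-\frac\lambda8\omega(s-u)$ for $s\ge u+s_0$.

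Thus $\langle n,v(s)-v(u)\rangle=\int_u^sn\le0$ for every $s$. This characterizes the projection onto $K_D$, so $y_k=v(u)$.

**Step 4: the half-space step.** Put $\chi=\lambda(\nabla\varphi(y_k)-\nabla\varphi(w_k))$. By (3.13), $|\chi|_u=O(\lambda^2)$. The half-space $T_k$ has normal $n$, and

$$y_k=P_{T_k}(y_k+n),\qquad z_k=P_{T_k}(y_k+n+\chi).$$

Hence $\zeta_k=\chi-tn$ for a scalar $t$, and $\|\zeta_k\|\le\|\chi\|$. Since $\|n\|\ge|n(u+1)|\ge c\lambda$, we get $|t|\le2\|\chi\|/\|n\|=O(\lambda)$. Also $|n|_u=O(\lambda)$. So $|\zeta_k|_u=O(\lambda^2)$, which is at most $\lambda^{3/2}$ for small $\lambda$.

This proves (3.8) for $j=k$, and the lemma follows from (3.11). ∎

### 3.3. The lower bound

**Theorem 3.6.** *Let Assumption 3.1 hold and let $\nu\in(0,1)$. There are $c,c_0>0$, depending only on $\nu$ and the parameters, with the following property. Whenever $\varepsilon>0$, $\rho\ge0$ and $\rho+\varepsilon\le c_0$, there is $(K,h)\in\mathcal P(\rho)$ such that every run of Algorithm 3.2 satisfies*

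$$\operatorname{Res}(x_k)>\varepsilon\quad\text{and}\quad\operatorname{Res}(y_k)>\varepsilon\qquad\text{for }1\le k\le\frac c{\varepsilon(\rho+\varepsilon)^{1-\nu}}.$$

*The set $K$ is compact, so $\nabla h$ is sequentially weakly continuous on $K$.*

*Proof.* Take $p=\nu/8$, the profile of Lemma 3.5, and $R$ from (2.3). Extend $\varphi$ to $H_p$ by Lemma 2.2, and put

$$K=R^{-1}K_D,\qquad h(x)=-\frac\lambda{\lambda_1R^2}\varphi(Rx).$$

Suppose that $\rho R<\delta$ and that $\lambda D^{3p}$ is below a sufficiently small constant. Then $\lambda\le\bar\lambda$, the Lipschitz constant of $\nabla h$ is at most $\min\{1/2,\mu/\lambda_1\}$, and $\|\nabla h(0)\|\le1/2$. Hence $(K,h)\in\mathcal P(\rho)$ and $\lambda_k=\lambda_1$ for all $k$. The iterates, multiplied by $R$, are those of Lemma 3.5.

Let $k\le D/(2A\lambda)$, let $X$ be $Rx_k$ or $Ry_k$, and put

$$Y=P_{K_D}\big(X+\tfrac\lambda{\lambda_1}\nabla\varphi(X)\big),\qquad q=v(u_k+1)\in K_D.$$

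Both $X$ and $Y$ are within $O(\lambda)$ of $v(u_k)$, so $\|q-Y\|\le2$. The projection inequality and Lemma 3.3(c) give

$$2\|Y-X\|\ge\langle Y-X,q-Y\rangle\ge\frac\lambda{\lambda_1}\langle\nabla\varphi(X),q-Y\rangle=\frac\lambda{\lambda_1}\Big(\int_0^1g+O(\lambda)\Big).$$

So both residuals are at least $c_1\lambda/R$, for a constant $c_1>0$.

Now choose

$$D=\Big(\frac{c_2}{\rho+\varepsilon}\Big)^{2/(1+7p)},\qquad\lambda=\frac{2\varepsilon R}{c_1}.$$

If $D\ge2$, then $\lambda D^{3p}\le Cc_2$ and $\rho R\le Cc_2$. Fix $c_2$ small enough for the requirements above, and then $c_0$ small enough that $D\ge2$. Both residuals are at least $2\varepsilon$ for all $k$ up to

$$\frac D{2A\lambda}=c\,\varepsilon^{-1}(\rho+\varepsilon)^{-(1-p)/(1+7p)}.$$

Since $(1-p)/(1+7p)\ge1-\nu$, the theorem follows. ∎

### 3.4. The upper bound

**Theorem 3.7.** *Let Assumption 3.1 hold. There is $C$, depending only on the parameters, such that for all $\varepsilon\in(0,1]$, $\rho\in[0,1]$ and $(K,h)\in\mathcal P(\rho)$, every run of Algorithm 3.2 has $\operatorname{Res}(y_k)\le\varepsilon$ for some*

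$$k\le C\Big(\frac1{\varepsilon(\rho+\varepsilon)}+\varepsilon^{-4/3}\Big).$$

*Proof.* Put $r_k=\|w_k-y_k\|$ and $\mu_k=\mu\lambda_k/\lambda_{k+1}$, so that $\lambda_k\|Fw_k-Fy_k\|\le\mu_kr_k$. The steps are nonincreasing and at least $\min\{\lambda_1,\mu\}$. Hence $\mu_k\le C$, and at most $C$ indices have $\mu_k>(1+\mu)/2$. Call these indices *bad*.

Since $y_k=P_{T_k}(w_k-\lambda_kFw_k)$, we have $\|z_k-y_k\|\le\mu_kr_k$. Therefore

$$\|x_{k+1}\|\le\max\{\|x_k\|,\ 1+\mu_k(1+\tau_k+\|x_k\|)\},$$

and all iterates are bounded by a constant.

For $q\in K\subset T_k$, the projection inequality and $z_k\in T_k$ give

$$\begin{aligned}\|z_k-q\|^2&\le\|w_k-q\|^2-r_k^2-\|z_k-y_k\|^2+2\lambda_k\langle Fw_k-Fy_k,z_k-y_k\rangle-2\lambda_k\langle Fy_k,y_k-q\rangle\\&\le\|w_k-q\|^2-(1-\mu_k^2)r_k^2-2\lambda_k\langle Fy_k,y_k-q\rangle.\end{aligned}$$

Suppose that $\operatorname{Res}(y_k)>\varepsilon$ for all $k\le N$, where $N\ge C_*/\varepsilon$ and $C_*$ is a large constant chosen last. From $y_k=P_K(y_k-Fw_k+(w_k-y_k)/\lambda_k)$ we get $\operatorname{Res}(y_k)\le Cr_k$. Also $\operatorname{Res}(y_k)\le\|Fy_k\|$. Thus

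$$r_k\ge c\varepsilon,\qquad\varepsilon<\|Fy_k\|\le1.$$

Choose five consecutive blocks $I_1,\dots,I_5$ in $[N/2,N]$, each of $n\ge cN$ indices, that contain no bad index. On these blocks, $w_{k+1}=(1-\gamma_k)w_k+\gamma_kz_k+O(1/N)$. Since $1/N$ is small compared with $r_k$, we obtain $\|w_{k+1}-y_k\|\le2r_k$ and

$$\|w_{k+1}-q\|^2\le\|w_k-q\|^2-cr_k^2-2\gamma_k\lambda_k\langle Fy_k,y_k-q\rangle+\frac CN\|w_k-q\|.\tag{3.15}$$

The function $h$ is weakly lower semicontinuous on $K$, so the minima used below are attained.

**Case I: $\rho\le\varepsilon$.** Let $q$ minimize $h$ on $K$, so that $\langle Fy_k,y_k-q\rangle\ge0$. Summing (3.15) over $I_1$ gives $N\le C\varepsilon^{-2}$, as required.

**Case II: $\rho>\varepsilon$.** Suppose that $N\ge C_*((\varepsilon\rho)^{-1}+\varepsilon^{-4/3})$. For a large constant $\Lambda$, let $q_k$ attain

$$\Psi_k=\min_{q\in K}\{\|w_k-q\|^2+\Lambda h(q)\},$$

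and put $d_k=\|w_k-q_k\|$. Comparison with $y_k$ gives $\Lambda(h(y_k)-h(q_k))\ge d_k^2-r_k^2$. We claim that, on the five blocks,

$$\Psi_{k+1}\le\Psi_k-cr_k^2.\tag{3.16}$$

To see this, use (3.15) with $q=q_k$. If $d_k\le2r_k$, Lemma 2.1(b) gives $\langle Fy_k,q_k-y_k\rangle\le Cr_k^2/\sqrt\Lambda$. The last two terms of (3.15) are then absorbed, by choosing first $\Lambda$ and then $C_*$ large.

If $d_k>2r_k$, apply Lemma 2.1(a) with $\Delta=d_k^2/(2\Lambda)$. Since $\|Fq_k\|\le\|Fy_k\|+2d_k$ and $c\varepsilon\le d_k\le C$, we get $\langle Fy_k,y_k-q_k\rangle\ge c\varepsilon\rho\,d_k$. This absorbs the term $Cd_k/N$. So (3.16) holds in both cases.

Let $\Gamma_i=\min_{k\in I_i}\|Fy_k\|$. Fix $i\in\{1,3\}$, let $j\in I_{i+2}$ attain $\Gamma_{i+2}$, and put

$$q=q_{j+1},\qquad E_k=\Psi_k-\Lambda h(q).$$

For $k\in I_i$, inequality (3.16) gives $C\ge E_k\ge d_{j+1}^2+cr_j^2+cn\varepsilon^2$. Hence

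$$\|Fq\|\le\Gamma_{i+2}+d_{j+1}+2r_j\le\Gamma_{i+2}+C\sqrt{E_k}.$$

Moreover $\Lambda(h(y_k)-h(q))\ge E_k-r_k^2$.

Call $k\in I_i$ *exceptional* if $r_k^2>E_k/2$. For such $k$, (3.16) gives $r_k\le C(\sqrt{E_k}-\sqrt{E_{k+1}})$. The exceptional $r_k$ therefore have a bounded sum, and there are at most $C/\varepsilon\le n/2$ of them. At these indices, Lemma 2.1(b) gives $\langle Fy_k,q-y_k\rangle\le Cr_k$.

At the other indices, apply Lemma 2.1(a) with $\Delta=E_k/(2\Lambda)$. Summing (3.15) over $I_i$ then yields

$$n\,\Gamma_i\min\Big\{\rho,\ \varepsilon\sqrt n,\ \frac{n\varepsilon^2}{\Gamma_{i+2}}\Big\}\le C.$$

Since $\Gamma_i>\varepsilon$, neither of the first two entries can be the minimum when $C_*$ is large. So $\Gamma_{i+2}\ge cn^2\varepsilon^2\Gamma_i\ge\varepsilon^{-2/3}\Gamma_i$. It follows that $\Gamma_5>\varepsilon^{-1/3}\ge1$, a contradiction. ∎

## 4. Application

### 4.1. Constrained optimization problem

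Let $N(\varepsilon,\rho)$ be the supremum, over $\mathcal P(\rho)$ and all runs of Algorithm 3.2, of the first index $k$ at which $x_k$ or $y_k$ has residual at most $\varepsilon$. Theorems 3.6 and 3.7 give the following.

**Corollary 4.1.** *Under Assumption 3.1, for every $s\ge1/3$,*

$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon,\varepsilon^s)}{\log(1/\varepsilon)}=1+\min\{s,1\},\qquad\lim_{\varepsilon\to0}\frac{\log N(\varepsilon,0)}{\log(1/\varepsilon)}=2.$$

Every exponent in $[4/3,2]$ therefore occurs. The corollary applies to the values

$$\alpha_k=\tfrac1{k+3},\quad\beta_k=\gamma_k=\tfrac{1-\alpha_k}2,\quad\theta=\tfrac13,\quad\tau_k=k^{-3/2},\quad\lambda_1=\mu=\kappa=\tfrac12$$

of [17, Example 5.2]. The lower bound also applies to the stopping rule used there, which tests $x_k$ alone.

### 4.2. Gradient projection and Tseng's method

**Theorem 4.2.** *Theorem 3.6 remains true if Step 2 of Algorithm 3.2 is replaced by $z_k=y_k$, or by Tseng's step $z_k=y_k-\lambda_k(Fy_k-Fw_k)$ from [19]. In particular, it holds for the method (1.3), started at $0$ with any fixed step.*

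*Proof.* The definition of $z_k$ was used only in Step 4 of the proof of Lemma 3.5. In the notation of that step, the two replacements give $\zeta_k=0$ and $\zeta_k=\chi$, so again $|\zeta_k|_u=O(\lambda^2)$. For (1.3), take $z_k=y_k$ and $\alpha_k=\beta_k=\theta=0$, and recall that $\lambda_k$ is constant on the constructed problem. ∎

## 5. Conclusion

Under Assumption 3.1, weakening pseudoconvexity from the whole space to the feasible set raises the worst-case iteration count of the algorithm of [17] from at most order $\varepsilon^{-4/3}$ to $\varepsilon^{-2+o(1)}$. For $\varepsilon\le\rho\le\varepsilon^{1/3}$, a neighbourhood of width $\rho$ gives the count $(\varepsilon\rho)^{-1+o(1)}$.

The lower bound concerns the methods named above, and we make no claim about arbitrary first-order methods. We have not decided whether the loss $\nu$ in Theorem 3.6 can be removed. Inertial bounds $\theta\ge1$ and viscosity weights that decay more slowly than $1/k$ are not covered.
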